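# A SHORT CONVERGENCE PROOF FOR NON-STATIONARY MULTISPLITTING METHODS WITH SCALAR WEIGHTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A short proof is given of the theorem of Castel, Migallón and Penadés that non-stationary multisplitting converges when the coefficient matrix is hermitian positive definite, the splittings are P–regular and the weighting matrices are positive multiples of the identity that sum to $I$. Their asynchronous theorem follows from the same argument, with no bound on the delays. Both algorithms are shown to decrease one weighted sum of squared errors.

## 1. INTRODUCTION

We consider the linear system

$$(1.1)\qquad Ax=b,$$

where $A\in\mathbb C^{n\times n}$ is hermitian positive definite, and we write $\xi$ for its solution. A multisplitting, in the sense of O'Leary and White [10], is given by splittings $A=F_j-G_j$, $1\le j\le r$, with $F_j$ nonsingular, and by nonnegative diagonal matrices $E_j$ whose sum is $I$. Processor $j$ applies the map

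$$(1.2)\qquad P_jx=F_j^{-1}G_jx+F_j^{-1}b .$$

In the non-stationary method of Bru, Elsner and Neumann [3], it does so $q(l,j)\ge1$ times during iteration $l$.

**Algorithm 1.** (NON-STATIONARY MULTISPLITTING). Choose $x^{(0)}$ and compute

$$(1.3)\qquad x^{(l+1)}=\sum_{j=1}^r E_jP_j^{q(l,j)}x^{(l)},\qquad l=0,1,2,\dots$$

For P–regular splittings and weights $E_j=\alpha_jI$, $\alpha_j>0$, convergence was proved in [10] when $q(l,j)=1$. Castel, Migallón and Penadés extended this to arbitrary $q(l,j)\ge1$ [4, Theorem 3.3], and to an asynchronous algorithm with bounded delays [4, Theorem 4.1]. We reprove these two theorems. The results of [4] for general diagonal weights, which need other hypotheses, are not treated.

The synchronous proof in [4] is already brief. It extracts a uniform contraction constant from a matrix identity, bounds the norms of the iteration matrices, and applies a lemma on matrix products. The asynchronous proof then passes to $\mathbb C^{nK}$, where $K$ bounds the delays, and estimates products of $K$ block matrices. The shortest alternative we know keeps the contraction constant and replaces the block matrices by a lemma on delayed recursions, such as those of Feyzmahdavian and Johansson [6, Lemmas 3.1 and 3.2]. That route also allows unbounded delays. For asynchronous iterations of paracontractions, see Elsner, Koltracht and Neumann [5].

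Our proof assigns a mass to each stored vector, so that every communication replaces some vectors by their center of mass. The mass-weighted sum of squared errors then never increases, whatever the local iteration counts and delays. This one observation gives both theorems. No iteration matrices, matrix norms, matrix products or delayed recursions occur. A contraction constant is needed only for the endpoint $\alpha_j=1$ of the asynchronous theorem and for the supplementary remarks.

The ingredients are classical. Lemma 2.1 is the scalar form of the identity used in [4], and proving convergence by summing energy decreases goes back to Reich [12] and Ostrowski [11]. Descent arguments were applied to multisplittings for complementarity problems in [8]. The decrease of a sum of squares under averaging is familiar from gossip algorithms [2], and a related treatment of a shared vector as an extra node appears in [7]. What we have not found in earlier work is the choice of masses in Section 4 and the resulting common proof of the two theorems.

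Section 2 contains the two lemmas on which everything rests. They are applied to Algorithm 1 in Section 3 and to its asynchronous version in Section 4.

## 2. NOTATION AND PRELIMINARIES

The conjugate transpose is denoted by $^H$. For any splitting $A=F-G$, the matrix $F^H+G=F^H+F-A$ is hermitian. The splitting is *P–regular* if this matrix is positive definite. We put $\|x\|_A=(x^HAx)^{1/2}$ and measure the error by the nonnegative convex function

$$\varphi(x)=\|x-\xi\|_A^2 .$$

**Lemma 2.1.** *Let $A=F-G$ be hermitian positive definite, with $F$ nonsingular. Let $y=F^{-1}Gx+F^{-1}b$ and $d=x-y$. Then*

$$(2.1)\qquad Fd=A(x-\xi),\qquad \varphi(x)-\varphi(y)=d^H(F^H+G)\,d .$$

*Proof.* Put $e=x-\xi$. Then $Fd=Fx-Gx-b=Ae$. Since $y-\xi=e-d$,

$$\varphi(x)-\varphi(y)=d^H(Ae)+(Ae)^Hd-d^HAd=d^H(F+F^H-A)\,d.\qquad\square$$

Now take finitely many vectors $z_i\in\mathbb C^n$, with fixed masses $w_i>0$. We allow two operations on them.

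- A *local step* replaces one vector $z_i$ by $P_jz_i$, for some $j$.
- An *averaging step* selects a nonempty set $J$ of indices and replaces every $z_i$, $i\in J$, by the mean $\sum_{i\in J}w_iz_i\big/\sum_{i\in J}w_i$.

**Lemma 2.2.** *Suppose that $A$ is hermitian positive definite and the splittings $A=F_j-G_j$ are P–regular. In any sequence of these operations with infinitely many local steps, let $u_k$ be the input of the $k$th local step. Then $u_k\to\xi$.*

*Proof.* Let

$$V=\sum_i w_i\,\varphi(z_i)\ \ge 0 .$$

By convexity, an averaging step does not increase $V$. By (2.1), the $k$th local step lowers $V$ by $w_i\,d_k^H(F_j^H+G_j)d_k\ge0$, where $i$ and $j$ depend on $k$ and $F_jd_k=A(u_k-\xi)$. These decreases have a finite sum, so they tend to zero. The finitely many matrices $w_i(F_j^H+G_j)$ are positive definite, so $d_k\to0$. Hence $u_k-\xi=A^{-1}F_jd_k\to0$. $\square$

## 3. CONVERGENCE OF NON-STATIONARY METHODS

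The following statement is Theorem 3.3 of [4].

**Theorem 3.1.** *Suppose that $A$ is hermitian positive definite, the splittings $A=F_j-G_j$ are P–regular, and $E_j=\alpha_jI$ with $\alpha_j>0$ and $\sum_{j=1}^r\alpha_j=1$. Then, for all integers $q(l,j)\ge1$ and every $x^{(0)}$, the iterates of Algorithm 1 converge to $\xi$.*

*Proof.* Start with $z_1=\dots=z_r=x^{(0)}$ and give $z_j$ the mass $\alpha_j$. Iteration $l$ performs $q(l,j)$ local steps on each $z_j$ and then averages all the vectors. Each $x^{(l)}$ is the input of a local step, so $x^{(l)}\to\xi$ by Lemma 2.2. $\square$

Theorem 3.2 of [4] says that each iteration is itself induced by a P–regular splitting. It is derived there from results of Benzi and Szyld [1] and Nabben [9]. We do not need it for convergence, but it follows directly from (2.1).

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, fix $l$ and let $T=\sum_j\alpha_j(F_j^{-1}G_j)^{q(l,j)}$. There is exactly one splitting $A=R-S$ with $R^{-1}S=T$, and it is P–regular.*

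*Proof.* Take $b=\xi=0$. Lemma 2.1 and convexity give $\varphi(Tx)<\varphi(x)$ for $x\ne0$, so $I-T$ is nonsingular. The condition $R^{-1}S=T$ is therefore equivalent to $R=A(I-T)^{-1}$. For this splitting, (2.1) gives

$$d^H(R^H+S)d=\varphi(x)-\varphi(Tx)>0,\qquad d=(I-T)x,\quad x\neq0,$$

and every nonzero $d$ has this form. $\square$

## 4. ASYNCHRONOUS ITERATIONS

We use the model of [4, Section 4]. At time $l$, processor $j_l\in\{1,\dots,r\}$ updates the shared vector and takes the result $x^{(l)}$ as its next input. If this processor appears again, its next appearance is at time $l+r_l$.

**Algorithm 2.** (ASYNCHRONOUS NON-STATIONARY MULTISPLITTING). For every $l\ge0$ for which $r_l$ exists, compute

$$(4.1)\qquad x^{(l+r_l)}=(I-E_{j_l})\,x^{(l+r_l-1)}+E_{j_l}P_{j_l}^{q(l,j_l)}x^{(l)} .$$

This defines $x^{(m)}$ except when $m$ is the first appearance of a processor. There are at most $r$ such start-up values, and we allow them to be arbitrary. The next result contains Theorem 4.1 of [4], where it is also assumed that $r_l\le K$ for all $l$.

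**Theorem 4.1.** *Suppose that $A$ is hermitian positive definite, the splittings $A=F_j-G_j$ are P–regular, and $E_j=\alpha_jI$ with $0<\alpha_j\le1$, the sum of the $\alpha_j$ being unrestricted. Then, for every sequence $\{j_l\}$, all integers $q(l,j)\ge1$ and all start-up values, the iterates of Algorithm 2 converge to $\xi$.*

*Proof.* Discard the processors that never appear, and begin at a time when all the others have appeared. At time $m$, let $z_0=x^{(m)}$, and let $z_j=x^{(l)}$, where $l\le m$ is the latest appearance of processor $j$. By (4.1), the passage to time $m+1$ consists of local steps on $z_j$, where $j=j_{m+1}$, after which both $z_0$ and $z_j$ are replaced by $(1-\alpha_j)z_0+\alpha_jz_j$. If every $\alpha_j<1$, this replacement is an averaging step for the masses

$$(4.2)\qquad w_0=1,\qquad w_j=\frac{\alpha_j}{1-\alpha_j}.$$

Each processor has at most one last appearance, so all but finitely many $x^{(l)}$ are inputs of distinct local steps. Lemma 2.2 gives $x^{(l)}\to\xi$.

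It remains to allow $\alpha_j=1$, which for weights summing to $I$ occurs only when $r=1$. By (2.1), $\varphi(x)-\varphi(P_jx)$ is a positive definite hermitian form in $x-\xi$. Hence there is $c\in(0,1)$ such that

$$(4.3)\qquad \varphi(P_j^qx)\le\varphi(P_jx)\le(1-c)\,\varphi(x)\qquad\text{for all } x,\ j \text{ and } q\ge1 .$$

Give each processor with $\alpha_j=1$ the mass $w_j=1/c$, and keep the other masses as in (4.2). An update by such a processor replaces $z_0$ and $z_j$ by $y=P_j^{q}z_j$, and

$$(w_0+w_j)\,\varphi(y)\le(1+1/c)(1-c)\,\varphi(z_j)=(w_j-c)\,\varphi(z_j).$$

It therefore lowers $V$ by at least $c\,\varphi(z_j)$. As in Lemma 2.2, all the decreases of $V$ tend to zero, so the inputs of every processor tend to $\xi$. $\square$

The proof also gives an estimate independent of the delays. Suppose that every $\alpha_j<1$, that every $r_l$ exists, and that each processor takes $x^{(0)}$ as its first input and makes all its updates as in (4.1). We may then start from $z_0=\dots=z_r=x^{(0)}$. Summing the decreases of $V$ and using (4.3), we obtain

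$$\sum_{l=0}^\infty\|x^{(l)}-\xi\|_A^2\ \le\ \frac{1+w_1+\dots+w_r}{c\,\min_{1\le j\le r}w_j}\ \|x^{(0)}-\xi\|_A^2 .$$

Finally, the relaxed algorithms of [4] replace $P_j^qx$ in (1.3) and (4.1) by $y=\omega P_j^qx+(1-\omega)x$. Let $\theta=\max_j\|F_j^{-1}G_j\|_A$, in the induced matrix norm, so that $\theta<1$ by (4.3). If $0<\omega<2/(1+\theta)$, then $\kappa=\omega\theta+|1-\omega|<1$, and the triangle inequality gives $\varphi(y)\le\kappa^2\varphi(x)$. Regard $x\mapsto y$ as a single local step. It lowers $V$ by at least $w_j(1-\kappa^2)\varphi(x)$, so the proofs above apply, with $c=1-\kappa^2$ when $\alpha_j=1$. Thus Theorems 3.1 and 4.1 also hold for the relaxed algorithms in this range of $\omega$, which is the range given in [4].
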